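# SENSITIVITY ANALYSIS FOR NONLINEAR PROGRAMMING BY DIFFERENTIATION OF THE ALGORITHM

Claude

*Autonomous unpublished manuscript*

We study when the parameter derivatives of the iterates of an algorithm converge to those of the solution. For an algorithm made of finitely many algebraic steps, with arbitrary branching, R-superlinear convergence is shown to be enough. At almost every parameter value the derivatives of all orders then converge, with asymptotically as many correct digits as the iterates, and their limits agree with the derivatives of any smooth solution being approached. No constraint qualification, second order condition or contraction property is assumed. The result extends to steps involving exp and ln if the R-order exceeds one, and to $C^\infty$ problem functions under a bound on small divisors that cannot be omitted. For linearly convergent methods that are smooth after normalization, the loss of accuracy is bounded by an entropy, with equality for memoryless methods and a scalar parameter. Polyak's gradient method is shown to have divergent derivatives on a particular strictly convex quadratic in two variables.

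## 1. Introduction

The aim of this paper is to decide when an algorithm that solves a parametric problem will, on being differentiated, also deliver the sensitivity of the solution. The problem in view is

$$\mathrm P(\epsilon)\qquad \min_x f(x,\epsilon)\quad\text{s.t.}\quad g(x,\epsilon)\ge 0,\quad h(x,\epsilon)=0,$$

where $\epsilon\in\mathbb R^d$.

Fiacco [13] proved that the derivatives of the minimizers of a penalty function converge to those of the solution, assuming second order sufficiency, linear independence and strict complementarity. He remarked that the approach carries over to any algorithm with a differentiable solution trajectory. This is so when the trajectory is continuously differentiable up to its limit, as his assumptions ensure. Usually, however, one knows only that each iterate is differentiable.

Later authors have obtained convergence of the derivatives from properties of the iteration map. Gilbert [16] treated smooth maps that contract at the solution. There are extensions to varying maps [2, 19], to certain secant methods at a nonsingular root [17], and to nonsmooth contractions [6]. Superlinear methods are treated in [7] for a continuously differentiable map whose Jacobian vanishes at a unique fixed point. Such hypotheses often fail. Adaptive steps are typically not differentiable at the solution, and in degenerate problems the limit need not be isolated.

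We show that the *speed of convergence* can replace these hypotheses. The results hold for almost every $\epsilon$, in exact arithmetic, and provide:

(1) convergence of the derivatives of all orders for every R-superlinearly convergent run of every algebraic algorithm;

(2) the same conclusion for $C^\infty$ problem functions, if the product of the small divisors encountered is bounded below by a power of the error;

(3) a bound for the loss of accuracy in smooth linearly convergent methods, which is exact for memoryless methods with a scalar parameter.

The idea behind (1) is that the $k$th iterate oscillates at most exponentially often along a line. A function that is very small and does not oscillate too often has a small derivative at most points.

Results (1), (2) and (3) are proved in Sections 2, 3 and 4. Section 5 applies them to standard methods and shows that linear convergence does not suffice, even under all of Fiacco's assumptions. The sources of the techniques are discussed in Section 6.

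## 2. Sensitivity analysis of a superlinearly convergent algebraic algorithm

Throughout, $\|\cdot\|$ is the maximum norm and $D^\alpha$ is a partial derivative with respect to $\epsilon$. A *Nash map* is a $C^\infty$ map on an open set whose graph is semialgebraic.

An *algorithm* consists of an initial state $z_0\in\mathbb R^N$ and finitely many *branches* $F_1,\dots,F_q$, each mapping an open subset of $\mathbb R^d\times\mathbb R^N$ into $\mathbb R^N$. We consider two classes.

- The algorithm is *algebraic* if every branch is a Nash map. We then put $\nu=1$.
- It is *elementary* if every branch is a finite composition of Nash maps, exp and ln. We then put $\nu=2$.

A *run* at $\epsilon$ is any sequence

$$z_{k+1}=F_{i_k}(\epsilon,z_k),\qquad k=0,1,\dots .$$

Nothing is assumed about how the indices $i_k$ are selected. We denote by $x_k$ a designated subvector of $z_k$, which may include multipliers.

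Each word $w=(i_0,\dots,i_{k-1})$ defines a $C^\infty$ function $z_w(\epsilon)$ on an open set $\Omega_w$. For a run beginning with $w$ we put $D^\alpha z_k=D^\alpha z_w(\epsilon)$. This is the quantity computed by automatic differentiation. It is the ordinary derivative of the iterate wherever the selected word is locally constant.

By cell decomposition [4], every semialgebraic map is pieced together from restrictions of finitely many Nash maps. Thus, for polynomial problem functions, an algebraic algorithm may solve linear systems and quadratic subproblems, update matrices and change active sets. The trials of a line search can be counted as separate iterations.

A run is called *fast* if there are a point $\bar x$ and a nonincreasing sequence $\delta_k>0$ with

$$\|x_k-\bar x\|\le\delta_k,\qquad k^{-\nu}\ln(1/\delta_k)\to\infty . \tag{2.1}$$

For $\nu=1$ this is R-superlinear convergence. For $\nu=2$ it holds whenever the R-order exceeds one. A bound $\delta_k^{1-o(1)}$ means that, for each $\theta>0$, the bound $\delta_k^{1-\theta}$ holds for all large $k$.

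**Lemma 2.1** (number of oscillations of an iterate). *Fix an algebraic or elementary algorithm and an integer $j$. Let $J_w(\epsilon)$ list all $D^\alpha z_w(\epsilon)$ with $|\alpha|\le j$. There is $L\ge1$ such that, for every word $w$ of length $k\ge1$ and every product $B$ of closed intervals, bounded or not, the set*

$$\{\epsilon\in\Omega_w: J_w(\epsilon)\in B\}$$

*meets every line in at most $L^{k^\nu}$ connected components. The same holds if each branch is restricted by a fixed semialgebraic condition.*

**Proof.** By the chain rule, the list of derivatives of $z_{k+1}$ is obtained from $\epsilon$ and the list for $z_k$ by one of $q$ fixed maps of the same class as the branches. Every semialgebraic set is the projection of a real algebraic set. Introduce variables for all intermediate quantities in the first $k$ iterations. The intersection with the line is then the projection of a set in $m=O(k)$ variables, defined by polynomial equations of degree at most a constant $D$. In the elementary case there are also $s=O(k)$ equations of the form $b=e^a$. The line and the box affect only the coefficients.

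By Milnor's theorem [20], a real algebraic set of this kind has at most $D(2D-1)^{m-1}$ components. With $s$ exponentials, Khovanskii's theorem [18; 15, Section 3] gives at most $2^{s(s-1)/2}(CmD)^{m+s}$ components, where $C$ is absolute. Projection does not increase the number of components. ∎

Recall that a function is *approximately differentiable* at a point if it is differentiable there along a set of density one.

**Theorem 2.1** (convergence of the derivatives of a fast run). *If the algorithm is algebraic or elementary, then*

(a) *for almost every $\epsilon$, for every fast run at $\epsilon$ and every $\alpha$, the sequence $D^\alpha x_k$ has a limit $X_\alpha$, and*

$$\|D^\alpha x_k-X_\alpha\|\le\delta_k^{1-o(1)};$$

(b) *given a $C^j$ function $y$ on an open set, for almost every $\epsilon$ in that set, every fast run with $\bar x=y(\epsilon)$ has $X_\alpha=D^\alpha y(\epsilon)$ for $|\alpha|\le j$; and*

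(c) *if $i_k$ is a fixed semialgebraic function of $(\epsilon,z_k)$, and $S$ is the set of $\epsilon$ whose run is fast, then the limit $\bar x(\epsilon)$ is approximately differentiable almost everywhere on $S$, with derivative $\lim_k Dx_k$.*

**Proof.** Enlarge the state so that $z_{k+1}$ contains $\Delta_k=x_{k+1}-x_k$. Fix $j$, take $L$ from Lemma 2.1, and put $\Gamma_k=(2qL)^{k^\nu}$. Writing $k$ for the length of $w$, we have

$$\sum_w L^{k^\nu}/\Gamma_k<\infty . \tag{2.2}$$

A prime will denote differentiation with respect to one fixed coordinate of $\epsilon$, and lines are taken parallel to that axis.

(a) Let $\phi_w$ be a fixed component of $D^\alpha z_w$, where $|\alpha|<j$. Put

$$\omega(s)=|s|(1+\ln^2|s|),\qquad \omega(0)=0 .$$

This function increases with $|s|$, and $\int_{\mathbb R}ds/\omega(s)=2\pi$.

On a line, a solution of $\phi_w=s$ with $\phi_w'\ne0$ is a component of the level set. There are therefore at most $L^{k^\nu}$ such solutions, and a change of variables gives

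$$\int_{\{\phi_w\ne0\}}\frac{|\phi_w'|}{\omega(\phi_w)}\,dt\le2\pi L^{k^\nu}.$$

Divide by $\Gamma_k$ and sum over $w$. By (2.2) and Fubini's theorem, the sum of the integrands is finite almost everywhere. Also, $\phi_w'=0$ almost everywhere on $\{\phi_w=0\}$. Hence, for almost every $\epsilon$, there is $C(\epsilon)$ such that

$$|\phi_w'(\epsilon)|\le C(\epsilon)\,\Gamma_k\,\omega(\phi_w(\epsilon))\quad\text{for every } w \text{ with } \epsilon\in\Omega_w. \tag{2.3}$$

Along a fast run, $\|\Delta_k\|\le2\delta_k$ and $\Gamma_{k+1}=\delta_k^{-o(1)}$. Induction on $|\alpha|$ in (2.3) gives $\|D^\alpha\Delta_k\|\le\delta_k^{1-o(1)}$ for $|\alpha|\le j$. For $0<\theta<1/2$,

$$\sum_{i\ge k}\delta_i^{1-\theta}\le\delta_k^{1-2\theta}\sum_{i\ge k}\delta_i^{\theta},$$

and the last series converges. Since $j$ is arbitrary, (a) follows.

(b) We use induction, the case $\alpha=0$ being trivial. Suppose the assertion holds for some $\alpha$ with $|\alpha|<j$. Let $\phi_w$ and $\psi$ be corresponding components of $D^\alpha x_w$ and $D^\alpha y$. Take rationals $a<b$ and a bounded open box $U$, with rational vertices, on which $\psi'<a$. Define

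$$E_w=\{\epsilon\in U\cap\Omega_w:\ \phi_w'\ge b,\ |\phi_w-\psi|\le1/\Gamma_k\}.$$

On a line, the part of $U$ where $\phi_w'\ge b$ consists of at most $L^{k^\nu}$ intervals. On each of them $\phi_w-\psi$ increases at a rate of at least $b-a$. Thus $E_w$ meets the line in a set of measure at most $2L^{k^\nu}/((b-a)\Gamma_k)$. By (2.2) and the Borel–Cantelli lemma, almost every $\epsilon$ lies in only finitely many $E_w$, for each choice of $a,b,U$.

Along a fast run with limit $y(\epsilon)$, part (a) and the induction hypothesis give $|\phi_w-\psi|\le1/\Gamma_k$ for large $k$. It follows that $\lim\phi_w'\le\psi'(\epsilon)$. The opposite inequality is symmetric.

(c) By Egorov's theorem it suffices to consider a measurable $S'\subset S$ on which $k^{-\nu}\ln(1/\|x_k-\bar x\|)\to\infty$ uniformly.

Fix a line on which (a) holds almost everywhere. For each word of length $k+1$, consider the points at which this word is selected and $\|\Delta_k'\|\le2^{-k}$. By Lemma 2.1 these sets consist altogether of at most $M^{k^\nu}$ intervals, for a constant $M\ge1$. Put $R_k=(2M)^{-k^\nu}$.

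By (a) and the Borel–Cantelli lemma, almost every $t\in S'$ on the line has the following property for all large $k$: it lies in one of these intervals, at distance more than $R_k$ from its ends. Fix such a $t$ and a large $K$. Let $\tilde t\in S'$ satisfy $R_{k+1}<|\tilde t-t|\le R_k$, with $k\ge K$. Then

$$\|\Delta_i(\tilde t)-\Delta_i(t)\|\le2^{-i}|\tilde t-t|\qquad(K\le i\le k),$$

and $\|\bar x-x_{k+1}\|=o(R_{k+1})$ at both points. Hence the difference quotients of $\bar x$ and $x_K$ differ by at most $2^{1-K}+o(1)$ as $\tilde t\to t$.

Letting $K\to\infty$, we see that $\bar x$ has derivative $\lim x_K'(t)$ along $S'$. At density points this is an approximate partial derivative. A measurable function is approximately differentiable at almost every point where all its approximate partial derivatives exist [11, 3.1.4]. ∎

Part (c) applies when the solution or the multipliers are not unique, so that the algorithm itself selects the limit. For isolated solutions we obtain the following counterpart of Fiacco's result.

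**Corollary 2.1** (sensitivity of an isolated solution). *Let the problem functions be polynomials and the algorithm algebraic. For almost every $\epsilon$, if $x_k$ converges R-superlinearly to an isolated Kuhn–Tucker point of $\mathrm P(\epsilon)$, then that point lies on an analytic branch $x(\cdot)$ of such points, and $D^\alpha x_k\to D^\alpha x(\epsilon)$ R-superlinearly for every $\alpha$. The multipliers need not be unique.*

**Proof.** The pairs $(\epsilon,x)$ with $x$ an isolated Kuhn–Tucker point form a semialgebraic set with finite fibers. Over the complement of a null set, it is a finite union of graphs of Nash functions, and these are analytic [4]. Apply Theorem 2.1 to each of them. ∎

## 3. Extension to infinitely differentiable problem functions

For smooth problem functions no count of oscillations is available, and we must look at the arithmetic performed.

A *program* has finitely many registers. Initially $d$ of them hold $\epsilon$ and the rest hold zero. An instruction writes into a register a sum, a difference, a product, the reciprocal of a nonzero number, the square root of a positive number, or the value of one of finitely many given $C^\infty$ functions. These functions may include constants, the problem functions and their derivatives.

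An iteration consists of a positive, bounded number of instructions, selected in any manner. Derivatives are again taken with the selection held fixed. Let $\kappa_k\ge2$ bound the absolute values of all operands in the iteration producing $x_{k+1}$, and also those of the reciprocals of its divisors and radicands.

**Theorem 3.1** (convergence of the derivatives for $C^\infty$ data). *Conclusions* (a) *and* (b) *of Theorem* 2.1 *hold for the runs of a program such that*

(i) *the arguments of each given function stay in a compact subset of its open domain,*

(ii) (2.1) *holds with $\nu=1$, and*

(iii) $\sum_{i\le k}\ln\kappa_i=O(\ln(1/\delta_k))$.

*In particular,* (ii) *and* (iii) *hold if $\|x_k-\bar x\|\le\delta_k\to0$ and, for large $k$, $\delta_{k+1}\le\delta_k^{\,p}$ and $\kappa_k\le\delta_k^{-C}$, where $p>1$ and $C$ is any constant.*

The proof uses two lemmas. Fix $r\ge2$. Call $u:I\to\mathbb R^N$ *flat* on the compact interval $I$ if

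$$|I|^j\sup_I\|u^{(j)}\|\le1\qquad(1\le j\le r).$$

Single points count as intervals. If $u$ is flat, and the derivatives of a map $G$ of orders $1,\dots,r$ are bounded by $M$, the chain rule gives

$$|I|^r\sup_I\|(G\circ u)^{(r)}\|\le cM. \tag{3.1}$$

In this section and the next, $c\ge1$ depends only on $r$ and $N$. The first lemma is the one-dimensional case of a lemma of Yomdin [26].

**Lemma 3.1** (subdivision into flat pieces). *If $|I|^r\sup_I\|u^{(r)}\|\le M$ with $M\ge1$, then $\{t\in I:\|u(t)\|\le1\}$ is covered by at most $cM^{1/r}$ subintervals on which $u$ is flat.*

**Proof.** Cut $I$ into $\lceil M^{1/r}\rceil$ equal parts and rescale each to $[0,1]$, so that $\|u^{(r)}\|\le1$. Let $p$ be the Taylor polynomial of $u$ of degree $r-1$. The derivatives of $u-p$ of orders $0,\dots,r$ are bounded by one.

The set in question lies in $\{\|p\|\le2\}$, which is a union of at most $2rN+1$ intervals. Rescale each of these to $[0,1]$. By the equivalence of norms on polynomials of degree less than $r$, the derivatives of $p$, and hence those of $u$, are now bounded by a constant. Cutting into a bounded number of equal parts makes $u$ flat. ∎

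Now let $G_1,\dots,G_q:\mathbb R^N\to\mathbb R^N$ be $C^\infty$ maps with compact support. A *letter* is a map

$$\operatorname{diag}(2^{b_1},\dots,2^{b_N})\,G_i,\qquad b\in\mathbb Z^N,$$

and $b$ is called its *shift*. For a word $w$ of $T$ letters, let $\Lambda$ be the sum of the norms of its shifts, and let $\zeta_w(\epsilon)$ be the result of applying its letters in turn to $(\epsilon,0)$. Call $w$ *admissible* at $\epsilon$ if the state after every letter has norm at most one.

**Lemma 3.2** (derivatives of scaled computations). *There are $c_1,c_2\ge1$, depending on $r$ and the $G_i$, such that the numbers*

$$Q(w)=c_1^T2^{\Lambda/r},\qquad \Gamma(w)=c_2^T2^{2\Lambda/r}$$

*have the following properties:*

(a) $\sum_wQ(w)/\Gamma(w)<\infty$;

(b) *on a segment $\epsilon_0+tv$, $0\le t\le1$, $\|v\|\le1$, the points where $w$ is admissible are covered by at most $Q(w)$ intervals on which $\zeta_w$ is flat; and*

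(c) *for almost every $\epsilon$, $\|D^\alpha\zeta_w(\epsilon)\|\le C(\epsilon)\Gamma(w)^{|\alpha|}$ for all admissible $w$ and $1\le|\alpha|\le r$.*

**Proof.** The initial state is flat on the segment. The derivatives of a letter up to order $r$ are $O(2^{\|b\|})$. By (3.1) and Lemma 3.1, each letter multiplies the number of intervals by at most $c_12^{\|b\|/r}$. This proves (b). Since $\sum_b2^{-\|b\|/r}<\infty$, the sum in (a) is a geometric series in $T$, which converges if $c_2$ is large.

The intervals for $w$ that are shorter than $1/\Gamma(w)$ have total length at most $Q(w)/\Gamma(w)$. By (a), almost every $t$ lies in such an interval for only finitely many $w$. On the other intervals flatness gives $\|\partial_v^j\zeta_w\|\le\Gamma(w)^j$, where $\partial_v$ is the directional derivative. Each $D^\alpha$ is a linear combination of finitely many operators $\partial_v^{|\alpha|}$, so Fubini's theorem gives (c). ∎

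**Proof of Theorem 3.1.** By countable exhaustion and translation, we may fix the compact sets in (i) and assume $\|\epsilon\|\le1$.

We first express the run as an admissible word. Store the content of each register as $2^e\zeta$, where $e$ is the least nonnegative integer for which $|\zeta|\le1$. Each instruction is performed by two letters. The first copies the operands into spare registers and shifts them as follows:

- for a sum or difference, to the larger of their exponents;
- for a product, not at all;
- for a reciprocal or root, so that the spare register holds the operand times a power of $4$ and has modulus in $[1/4,1]$;
- for a given function, to one fixed exponent large enough for the compact sets in (i).

The second letter performs the operation and shifts the result to its proper exponent. Each operation is smooth near the compact set on which it is now used, so after a cutoff it is one of finitely many maps $G_i$. The shifts in iteration $k$ are $O(\ln\kappa_k)$. With the shifts held fixed, the word and the program compute the same functions near $\epsilon$.

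To the word for $x_{k+1}$ append letters that form $\Delta_k=x_{k+1}-x_k$ and multiply it by the largest power of two not exceeding $1/(2\delta_k)$. The resulting word is admissible and has $T=O(k)$. By (iii), $\Lambda\le A\log_2(1/\delta_k)$ for large $k$, where $A$ depends on the run but *not on $r$*. By (ii),

$$\Gamma(w)\le\delta_k^{-2A/r-o(1)}. \tag{3.2}$$

Lemma 3.2(c) now gives $\|D^\alpha\Delta_k\|\le\delta_k^{1-2A|\alpha|/r-o(1)}$. Outside a null set this holds for all $r\ge|\alpha|$ at once. Summation over $k$, as before, proves (a).

For (b), it suffices to fix a direction $v$ and prove by induction that $\partial_v^ix_k\to\partial_v^iy$ for $i\le j$. Suppose this holds for some $i<j$, and let $r\ge i+2$. A convergent run can store $x_k$ with a fixed exponent $e$, and there are countably many choices of $e$. Let $u_w$ be a component of $\zeta_w$ holding $2^{-e}x_k$, minus the corresponding component of $2^{-e}y$. For rational $\eta>0$, let $E_w$ be the set where $w$ is admissible and

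$$|\partial_v^iu_w|\le\Gamma(w)^{-i-3},\qquad|\partial_v^{i+1}u_w|\ge\eta .$$

Consider a compact segment with direction $v$ in the domain of $y$. The flat intervals shorter than $1/\Gamma(w)$ have total length at most $Q(w)/\Gamma(w)$. On each of the others, $\|\partial_v^{i+2}\zeta_w\|\le\Gamma(w)^{i+2}$. Since $\partial_v^{i+1}y$ is uniformly continuous, such an interval can be cut into $O(\Gamma(w)^{i+2})$ pieces on which $\partial_v^{i+1}u_w$ varies by at most $\eta/2$. Each piece meets $E_w$ in measure at most $4\Gamma(w)^{-i-3}/\eta$.

Thus $E_w$ has measure $O(Q(w)/\Gamma(w))$ on the segment, and almost every $\epsilon$ lies in only finitely many $E_w$. For $r$ large, the first inequality defining $E_w$ holds eventually along the run, by (a), the induction hypothesis and (3.2). The second must therefore fail eventually. Since $\eta$ is arbitrary, the induction is complete. ∎

## 4. Loss of accuracy in a linearly convergent algorithm

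At a linear rate, an exponential number of oscillations is no longer negligible. We now identify the exponent that matters.

Let $x(\epsilon)$ be a smooth solution. Suppose that the error $e_k=x_k-x(\epsilon)$ can be written as

$$e_k=\sigma_kV(\zeta_k),\qquad\sigma_{k+1}=\rho(\zeta_k)\sigma_k,\qquad\zeta_{k+1}=G(\zeta_k). \tag{4.1}$$

Here $\zeta_0$ and the scalar $\sigma_0\ne0$ are $C^\infty$ functions of $\epsilon$. The maps $G,\rho,V$ are $C^\infty$ near a compact set $K$, on which $\rho$ and $V$ do not vanish. We assume that $\zeta_k(\epsilon)\in K$ for all $k$ and all $\epsilon$ in a measurable set $S$, and that each identity in (4.1) holds near each point of $S$.

The *normalized state* $\zeta_k$ typically consists of $\epsilon$, the size and direction of the error, and any memory kept by the method. We call the method *memoryless* if $\|D\zeta_k\|\le C(1+\|De_k\|/\|e_k\|)$ on $S$. This holds when the state contains only $\epsilon$ and the size and direction of the error.

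For $S'\subset S$, let $\mathcal N(S',k,\eta)$ be the least number of classes into which $S'$ can be divided so that each of $\zeta_0,\dots,\zeta_k$ varies by at most $\eta$ within a class. Define the *entropy* $H(S)$ as the infimum of the numbers $a\ge0$ such that $S$ is, up to a null set, a countable union of sets $S'$ with

$$\limsup_k\frac1k\ln\mathcal N(S',k,\eta)\le a\quad\text{for every }\eta>0. \tag{4.2}$$

This definition involves the values of the iterates only.

**Theorem 4.1** (entropy and the accuracy of the derivatives). *Under the assumptions made on* (4.1),

(a) *for almost every $\epsilon\in S$ and every $\alpha$,*

$$\limsup_k\frac1k\ln^+\frac{\|D^\alpha e_k\|}{\|e_k\|}\le|\alpha|\,H(S);$$

(b) *if $d=1$, the method is memoryless and $S$ has positive measure, then for $|\alpha|=1$ the essential supremum over $S$ of the left side equals $H(S)$.*

**Proof.** Extend $G$ from a neighborhood of $K$ to a $C^\infty$ map with compact support, and let $M\ge1$ be a Lipschitz constant for it. Given $r$ and $m$, choose $\eta\le1$ so small that

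$$\eta^{j-1}\|D^jG^m\|\le M^m\qquad(1\le j\le r), \tag{4.3}$$

where $G^m$ is the $m$-fold composition and the derivatives are with respect to the state. When states are measured in units of $\eta$, the map $G^m$ then has derivatives of orders $1,\dots,r$ bounded by $M^m$.

(a) Let $S'$ satisfy (4.2), and let $\theta>0$. Choose $r\ge|\alpha|$ with $M^{1/r}<e^\theta$, then $m$ with $c(cM^m)^{1/r}\le e^{\theta m}$, and then $\eta$ as in (4.3). Let $k$ be a multiple of $m$.

Take one of the $\mathcal N(S',k,\eta)$ classes and a point $\epsilon^*$ in it. The functions $(\zeta_i-\zeta_i(\epsilon^*))/\eta$, for $i=0,m,\dots,k$, have norm at most one on the class. Apply (3.1) and Lemma 3.1 to them in turn. On a compact segment with direction $v$, the class is covered by $O(e^{\theta k})$ intervals on which $\zeta_k/\eta$ is flat.

All the classes together need $O(e^{(a+2\theta)k})$ intervals. The total length of those shorter than $e^{-(a+3\theta)k}$ is summable over $k$. Hence, almost everywhere on the part of $S'$ in the segment,

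$$\|\partial_v^j\zeta_k\|=O(e^{j(a+3\theta)k})\qquad(j\le r).$$

The chain rule extends this to all $k$, and mixed derivatives are handled as in Lemma 3.2. Finally,

$$\ln|\sigma_k|=\ln|\sigma_0|+\sum_{i<k}\ln|\rho(\zeta_i)|.$$

Differentiation of (4.1) therefore gives $\|D^\alpha e_k\|=O(k^{|\alpha|}e^{|\alpha|(a+3\theta)k})\|e_k\|$. Let $\theta\downarrow0$ and $a\downarrow H(S)$.

(b) Let $a$ exceed the essential supremum. We must show that $H(S)\le a$. Up to a null set, $S$ is a countable union of bounded measurable sets $S_A$ on which $\|\zeta_k'\|\le Ae^{ak}$ for all $k$.

By Remez's inequality [8], a polynomial of degree less than $r$ that is bounded by one on half of $[0,1]$, in measure, is bounded on $[0,1]$ by a constant depending only on $r$. Apply this to the Taylor polynomial of $u'$. It gives $\gamma=\gamma(r)>0$ such that $u$ is flat on $I$ whenever

$$|I|^r\|u^{(r)}\|\le\gamma\ \text{ on } I,\qquad |I|\,\|u'\|\le\gamma\ \text{ on half of } I. \tag{4.4}$$

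Choose $r$ with $Me^{-ar}<1$, then $m$ with $cM^me^{-arm}\le\gamma$, and then $\eta$ as in (4.3).

Let $\epsilon$ be a density point of $S_A$, and let $I_k$ be the interval centered at $\epsilon$ of length $\ell e^{-ak}$. Take a rational $\ell>0$ so small that $S_A$ fills half of every $I_k$, that $A\ell/\eta\le\gamma$, and that $\zeta_0/\eta$ is flat on $I_0$.

If $\zeta_k/\eta$ is flat on $I_k$, then (3.1) and (4.3) show that $\zeta_{k+m}/\eta$ satisfies the first condition of (4.4) on $I_{k+m}$. It satisfies the second on $S_A$. By induction, $\zeta_k/\eta$ is flat on $I_k$ for every multiple $k$ of $m$.

Consequently $\|\zeta_i'\|\le Ce^{ak}$ throughout $I_k$ for all $i\le k$, where $C$ depends on $\epsilon$ only through $\ell$. The density points admitting a given $\ell$ therefore form a set $S'$ with $\mathcal N(S',k,\eta')=O(e^{ak})$ for every $\eta'>0$. There are countably many such sets, so $H(S)\le a$. ∎

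Suppose, for instance, that $\|e_k\|^{1/k}\to\beta$ on $S$. If $\beta e^{H(S)}<1$, the first derivatives converge almost everywhere. In case (b), if $\beta e^{H(S)}>1$, they are unbounded on a set of positive measure.

## 5. Examples and extensions

In this section $|\cdot|$ denotes the Euclidean norm of a vector.

**Example 1** (degenerate problems). Stabilized sequential quadratic programming converges locally and superlinearly, in the primal and dual variables, under the second order sufficient conditions alone [12]. For polynomial data, with a semialgebraic choice of the solution of each subproblem, Theorem 2.1 applies to all such runs. Thus, for almost every $\epsilon$, differentiation yields the sensitivity of the solution and of the multipliers selected, the latter in the sense of part (c). Linear independence and strict complementarity are not needed.

For a $C^\infty$ system $\Phi(x,\epsilon)=0$, consider the Levenberg–Marquardt method with parameter $|\Phi(x_k,\epsilon)|^2$. Under a local error bound its residuals converge locally and quadratically, and its steps are bounded by a multiple of the residual [25]. We may take $\delta_k=C|\Phi(x_k,\epsilon)|$. The pivots of its linear system are at least $|\Phi(x_k,\epsilon)|^2$, so $\kappa_k$ is bounded by a power of $1/\delta_k$. Theorem 3.1 applies, even if the solutions are not isolated.

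**Example 2** (variable metric minimization of a penalty function). Let $W(x,\epsilon)$ be $C^\infty$. Consider a nonterminating BFGS or DFP run that converges Q-superlinearly to a minimizer with positive definite Hessian, eventually takes unit steps, and keeps its matrices and their inverses bounded. This is the standard local behavior [10]. *For almost every $\epsilon$, the derivatives of all orders of every such run converge R-superlinearly to those of the minimizer.*

Such minimizers lie on countably many smooth branches $x(\epsilon)$. It suffices to verify Theorem 3.1 for some program that computes the same iterates, and this program may use $x(\epsilon)$ as a given function.

Write $x_k-x(\epsilon)=\sigma_kn_k$ with $|n_k|=1$, and express gradients and their differences through averaged Hessians. The step and the gradient change, divided by $\sigma_k$, are then smooth functions of $\epsilon,\sigma_k,n_k$ and the current matrix. The update is unchanged by this common scaling, and its denominators are now bounded away from zero. The only small divisor is $\sigma_k/\sigma_{k-1}$, which is used with its square to normalize $n_k$ at the start of iteration $k$. The sum in (iii) telescopes, and (iii) holds with $\delta_k=\sigma_k$ for large $k$.

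**Example 3** (restarted conjugate gradients). Let $f=\frac12x^TA(\epsilon)x-b(\epsilon)^Tx$, where $A$ is positive definite and $A,b,x_0$ are $C^\infty$ in $\epsilon$. Let $x_{k+1}$ result from $s$ conjugate gradient steps started at $x_k$. For $s=1$ this is steepest descent with exact line searches. *For almost every $\epsilon$ at which $x_1$ is not already the solution,*

$$\|D^\alpha e_k\|\le e^{o(k)}\|e_k\|\quad\text{for every }\alpha .$$

Let $v_0$ be the normalized initial gradient. Let $p_k$ be the monic polynomial of degree $s$ that minimizes $\gamma_k=|p_k(A)v_k|$, and put $v_{k+1}=p_k(A)v_k/\gamma_k$. Then (4.1) holds with

$$\zeta_k=(\epsilon,v_k),\qquad V=A^{-1}v_k,\qquad\rho=\gamma_k/p_k(0).$$

The vector $v_{k+1}$ is orthogonal to $v_k,\dots,A^{s-1}v_k$. Hence $v_k^Tp(A)v_{k+1}=\gamma_k$ for every monic $p$ of degree $s$. In particular,

$$\gamma_{k+1}\,v_k^Tv_{k+2}=\gamma_k .$$

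Thus $\gamma_k$ is nondecreasing. It is also bounded, so $v_{k+2}-v_k\to0$. This argument goes back to Akaike [1] and Forsythe [14].

For $\epsilon$ in a compact set on which $\gamma_0$ is bounded below, the states stay in a compact set on which $v,\dots,A^sv$ are independent. The maps in (4.1) are smooth there.

By Egorov's theorem we may assume that $v_{k+2}-v_k\to0$ uniformly. Fix $\eta$ and $m$. After a fixed initial stretch, the sequence is determined to within $\eta$ by rounding two consecutive states out of every $2m$. Hence $\mathcal N(S',k,\eta)=O(C(\eta)^{k/m})$. Since $m$ is arbitrary, the entropy is zero, and Theorem 4.1 applies.

**Example 4** (failure for Polyak's step). Consider

$$\min_x\ f(x,\epsilon)=\tfrac12\left[x_1^2+\lambda(x_2-\epsilon)^2\right],$$

whose solution is $(0,\epsilon)$. Apply Polyak's method [21], $x\leftarrow x-f\,\nabla f/|\nabla f|^2$, starting from $(1,0)$.

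*There is a value $\lambda\approx10.53$ for which the iterates are analytic in $\epsilon\in\mathbb R$ and converge Q-linearly at a uniform rate, while for all but countably many $\epsilon$*

$$\limsup_k\|de_k/d\epsilon\|^{1/k}\ge\sqrt{5}/2>1 .$$

Convergence follows from

$$|e_{k+1}|^2=|e_k|^2-3f^2/|\nabla f|^2\le(1-3/(4\lambda))|e_k|^2 .$$

Write $e_k=\sigma_k(1,\tau_k\sqrt{\lambda-2}/\lambda)$, and put $b=1/(\lambda-2)$, $c=2-1/\lambda$ and $u=\tau_k^2$. Substitution gives

$$\sigma_{k+1}=\frac{b+cu}{2(b+u)}\,\sigma_k,\qquad\tau_{k+1}=T(\tau_k)=\frac{\tau_k(u-1)}{b+cu}.$$

The iterates are therefore analytic, and $\tau_0$ is a nonzero multiple of $\epsilon$.

We choose $\lambda$ so that $T$ has critical values $\pm1$. For $p>0$ put

$$s=\frac{1+p^2}{2p},\qquad b=p^2s,\qquad c=s-2p .$$

These come from one value of $\lambda$ exactly when $c=2-b/(1+2b)$. The difference of the two sides is positive at $p=0.22$ and negative at $p=0.225$. Take a root between these values. Then $b<0.12$, $c>1.9$ and $c/s>0.8$.

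Since $\tau^3+c\tau^2-\tau+b=(\tau-p)^2(\tau+s)$, we have

$$1-T^2=\frac{(u-p^2)^2(s^2-u)}{(b+cu)^2},\qquad T'=\frac{(u-p^2)(cu+s)}{(b+cu)^2}.$$

In particular $T$ maps $[-1,1]$ into itself, and $|T(\tau)|<|\tau|/c$ outside this interval.

Exclude the countably many $\epsilon$ for which some $\tau_k$ is zero. The remaining orbits avoid $\pm1$ and $\pm p$, so they enter $(-1,1)$ and have $d\tau_k/d\epsilon\ne0$. From then on put

$$\mu_k=|\tau_k|(1-\tau_k^2),\qquad Y_k=(\sigma_k\,d\tau_k/d\epsilon)^2/\mu_k .$$

The formulas above give

$$\frac{Y_{k+1}}{Y_k}=\frac{(b+cu)(cu+s)^2}{4(b+u)^2(s^2-u)}\ge\frac{(b+1.9u)(1+0.8u)^2}{4(b+u)^2}\ge\frac54 .$$

The last inequality holds because, for $0<b<0.12$,

$$(b+1.9u)(1+0.8u)^2-5(b+u)^2\ge u(0.89-1.96u+1.2u^2)\ge0 .$$

If $\mu_k\to0$, then $\tau_{k+1}\to0$. This is impossible, since $|T'(0)|=1/b>1$ and the orbit avoids zero. Thus $\mu_k$ is bounded below along a subsequence. Finally, $|\sigma_k\,d\tau_k/d\epsilon|\le C\|de_k/d\epsilon\|$ when $|\tau_k|\le1$, and the assertion follows.

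**Example 5** (the need for the hypotheses). No fixed linear rate can replace superlinear convergence in Theorem 2.1. Locating $\epsilon\in[0,1]$ by repeated division into $q$ equal parts gives error at most $q^{-k}$, while every computed derivative is zero.

The exceptional null set is also needed. The step "if $\epsilon=0$ then $x\leftarrow0$, else $x\leftarrow\epsilon$" is exact but has the wrong derivative at zero.

Condition (iii) of Theorem 3.1 cannot be omitted. Dividing the $C^\infty$ function $e^{-1/t^2}\sin(1/t)$ by $e^{-1/t^2}$ yields $\sin(1/t)$. With $t_0=1/2$ and $t_{k+1}=t_k^2$, a program can therefore compute

$$x_k=t_k\sin(\epsilon/t_k^2),\qquad1\le\epsilon\le2 .$$

This converges R-quadratically to zero. Its derivative $t_k^{-1}\cos(\epsilon/t_k^2)$ is unbounded almost everywhere, since the cosine is smaller than $k^{-2}$ in modulus only on a set of measure $O(k^{-2})$.

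All the results above are asymptotic. They do not locate the exceptional parameters, and they take no account of rounding errors.

## 6. A note concerning related results

Bolte and Pauwels [5] showed that automatic differentiation of a finite program gives, almost everywhere, the derivative of the function that the program computes. Schechtman [24] showed that the gradients of a convergent definable family, such as an exact barrier trajectory for semialgebraic data, are consistent almost everywhere. The iterates of an algorithm do not in general form a definable family, and Example 4 shows that this conclusion can fail for them. To our knowledge, a criterion that depends on the rate of convergence alone has not been given before.

The use of Milnor's bound to limit what an algebraic computation can do is familiar from Ben-Or [3]. The subdivision arguments of Sections 3 and 4 adapt Yomdin's work on volume growth [26]. Burguet [9] used that theory to bound Lyapunov exponents at almost every point by entropy, and Theorem 4.1(a) is a version of this idea for parametric families. Theorem 4.1(b) is an analogue of Ruelle's inequality [23].

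The study of optimization methods through their normalized dynamics, including chaotic gradient methods, is developed in [22]. The weight $\mu_k$ in Example 4 is the classical singular metric for an interval map whose critical orbits are finite.
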